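\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Ob}[1]{\ensuremath{(\mathrm{O}_{#1})}}
\newcommand{\Co}[1]{\ensuremath{(\mathrm{C}_{#1})}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Interval Conditions Characterize Size-Independent
  Output-Feedback Tubes over All Doubly Substochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Interval observers and predictors rely on conditions such as
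  $\rho(|A-LC|)<1$ and $\rho(|A-BK|)<1$, which are much stronger than
  detectability and stabilizability. We identify a control problem for
  which conditions of this kind are exact. We consider all networks
  whose nodes have Jacobians in a given interval matrix, and in which
  each state component is transported by its own doubly substochastic
  matrix. Output feedback can keep all these networks in tubes of one
  common radius if and only if a single node satisfies two
  box-contraction conditions. Necessity holds against centralized
  nonlinear controllers, while a distributed interval observer with
  local feedback suffices. For identical linear nodes and linear
  controllers, the two spectral conditions above are necessary and
  sufficient. We also find the cost of violating the box conditions,
  up to an arbitrarily small widening of the Jacobian bounds. Either
  the best radius on the worst $N$-node network grows in $N$ with
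  exponent $1/p$, where $p$ is a critical exponent for weighted
  $\ell_p$ contraction of one node, or some finite network cannot be
  kept bounded at all.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ntervals} are among the cheapest set representations
available to robust model predictive control (MPC). They were used for
output-feedback MPC of linear systems in \cite{deSouza}. Brown,
Khajenejad, Suresh and Mart\'inez \cite{Brown} carried the approach
over to nonlinear systems with bounded Jacobians and placed a feedback
term inside the predictor. Their design requires gains for which the
\emph{entrywise absolute values} of the closed-loop matrices are
stable. Such gains can fail to exist for a controllable and observable
plant. This is usually blamed on the wrapping effect of interval
arithmetic and treated by a change of coordinates \cite{Mazenc}. It is
natural to ask whether the requirement reflects any limit of feedback
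itself, and how much is lost when it fails.

Converse results are known in robustness analysis. The condition
$\rho(|A|)<1$ characterizes convergence of asynchronous iterations
\cite{Chazan}. Scaled small-gain tests are necessary against
structured time-varying perturbations that are bounded in one
prescribed $\ell_p$ norm \cite{Khammash,Shamma94,Young}, and the case
$p=2$ has a matching theory of stabilizability and detectability
\cite{Lu}. For networks, Aminzare and Sontag \cite{Aminzare} showed
that contraction in a diagonally weighted $\ell_p$ norm survives
diffusive coupling. Sufficient conditions for size-independent peak
bounds appear in \cite{Besselink,Xie}, and scaling laws for particular
network families appear in \cite{Bamieh,Sarkar}. We know of no earlier
result that characterizes the peak performance achievable by arbitrary
output feedback over all such couplings.

\textit{Statement of Contributions.} We take nodes from the class of
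\cite{Brown}, with global Jacobian bounds, and let each state component
move between nodes according to an arbitrary doubly substochastic
matrix. The controller may know the network, read every sensor and use
unlimited inputs. We prove three results.
\begin{enumerate}
\item A tube radius common to all networks exists if and only if one
  node satisfies two box-contraction conditions. In that case an
  interval observer with local feedback provides such a radius
  (Theorem~\ref{thm:main}(a)).
\item For identical linear nodes and linear controllers, a common
  radius exists if and only if the gain assumption of \cite{Brown}
  holds (Theorem~\ref{thm:main}(b)).
\item Up to an arbitrarily small widening of the Jacobian bounds, the
  optimal worst-case radius grows in $N$ with exponent
  $\max\{1/p_o,1/p_c\}$. Here $p_o$ and $p_c$ are the suprema of the
  $p$ for which the $\ell_p$ versions of the two conditions hold. If
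  one condition holds for no $p$, then after any widening some finite
  network admits no bounded tube (Theorem~\ref{thm:rate}).
\end{enumerate}
The lower bounds concern the worst network in the class. They do not
say that intervals are optimal for one plant or one fixed graph.

\emph{Notation:} Absolute values and inequalities are entrywise,
$\one$ is a vector of ones, and $\rho$ is the spectral radius. For
$p\in[1,\infty]$ and $d>0$, let
$\|\xi\|_{p,d}=\|\mathrm{diag}(d)\xi\|_p$ and $1/p+1/p^*=1$. A network
vector $z=(z^a_j)$ has a node index $a$ and a component index
$j\in\{1,\dots,n\}$, which we call a \emph{port}. Node matrices and
weights act on it node by node, and
$\|z\|_{p,d}=\|(d_jz^a_j)_{a,j}\|_p$. A nonnegative matrix is
\emph{doubly substochastic} if all its row and column sums are at most
one. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that
are independent of time and of the network.

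\section{Preliminaries}
Let $\J=\{J\in\real^{n\times n}:|J-A|\le F\}$ be an interval matrix,
where $F\ge0$, and let $\K\subseteq\real^n$ be a subspace. We use the
following standard facts without further comment.

\begin{prop}
  (a) If $f$ is $C^1$ with Jacobian in $\J$, then
  $f(x)-f(x')=J(x-x')$ for some $J\in\J$.
  (b) A doubly substochastic matrix has $\ell_p$ operator norm at most
  one for every $p\in[1,\infty]$.
  (c) A matrix $M\ge0$ has $\rho(M)<1$ if and only if $M\delta<\delta$
  for some $\delta>0$.
\end{prop}

\begin{defn}
  For $p\in[1,\infty]$, the pair $(\J,\K)$ is \emph{$p$-contractive}
  if there are $d>0$ and $\theta\in(0,1)$ with
  $\|J\xi\|_{p,d}\le\theta\|\xi\|_{p,d}$ for all $J\in\J$ and
  $\xi\in\K$.
\end{defn}

The $\ell_p$ and $\ell_q$ norms on $\real^n$ differ by a factor of at
most $n^{|1/p-1/q|}$. Hence the set of $p$ for which a pair is
$p$-contractive is relatively open in $[1,\infty]$.

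Next we describe the obstruction to contractivity. With $A_j$ and
$F_j$ denoting rows, put
\begin{gather*}
  m_j(\xi)=\max_{J\in\J}|(J\xi)_j|=|A_j\xi|+F_j|\xi|.
\end{gather*}
The rows of $J$ vary independently, so one matrix $J(\xi)\in\J$
attains all $n$ maxima. We choose the same matrix for all nonzero
multiples of $\xi$, and call $\eta=J(\xi)\xi$ the \emph{image} of
$\xi$.

\begin{defn}
  For a list $\xi^1,\dots,\xi^R\in\K$ and $p\in[0,\infty)$, let
  \begin{gather*}
    D_j=\textstyle\sum_r|\xi^r_j|^p,\qquad S_j=\sum_r m_j(\xi^r)^p,
  \end{gather*}
  where $0^0=0$. For $p=\infty$, let $D_j=\max_r|\xi^r_j|$ and
  $S_j=\max_r m_j(\xi^r)$. The list is \emph{balanced at $p$} if it
  has a nonzero member and $S_j\ge D_j$ for all $j$. The pair
  $(\J,\K)$ has a \emph{surplus at $p$} if some list satisfies
  $S_j>D_j$ for all $j$.
\end{defn}

\begin{prop}\label{prop:alt}
  For $p\in[1,\infty]$, the pair $(\J,\K)$ fails to be $p$-contractive
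  if and only if some list is balanced at $p$.
\end{prop}
\begin{proof}
  Summing the $p$th powers of the contraction inequality over a list,
  or maximizing if $p=\infty$, shows that a contractive pair has no
  balanced list. Suppose now that the pair is not $p$-contractive.

  For $p<\infty$, let $Z$ be the compact set of vectors
  $(m_j(\xi)^p-|\xi_j|^p)_j$ with $\xi$ a unit vector of $\K$. If the
  convex hull of $Z$ missed the nonnegative orthant, separation would
  give $b\ge0$ with $b^\top z<0$ on $Z$. We could perturb $b$ to be
  positive, and $d_j=b_j^{1/p}$ would prove contractivity. So some
  convex combination of points of $Z$ is nonnegative. Absorbing its
  coefficients into the vectors gives a balanced list.

  For $p=\infty$ we use an argument from nonlinear Perron--Frobenius
  theory \cite{Lemmens}. The map
  $\Phi_j(\delta)=\max\{m_j(\xi):\xi\in\K,\ |\xi|\le\delta\}$ is
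  monotone and positively homogeneous. Thus the sequence $\delta^0=0$,
  $\delta^{i+1}=\one+\Phi(\delta^i)$ is nondecreasing. A finite limit
  $\delta\ge\one$ would satisfy $\one+t\Phi(\delta)\le\delta$ for all
  $t\in(0,1)$, and $d_j=1/\delta_j$ would prove contractivity. Hence
  $\|\delta^i\|_\infty\to\infty$. Divide
  $\delta^i\le\one+\Phi(\delta^i)$ and the corresponding maximizers by
  $\|\delta^i\|_\infty$, and pass to a convergent subsequence. This
  gives $\delta\ne0$ and $\xi^1,\dots,\xi^n\in\K$ with
  $|\xi^j|\le\delta$ and $m_j(\xi^j)\ge\delta_j$. This list is
  balanced.
\end{proof}

\section{Problem Formulation}
\subsection{Network Dynamics}
Fix $\J$, an input matrix $B$ and an output matrix $C$. A
\emph{network} with $N$ nodes consists of $C^1$ maps
$f^1,\dots,f^N:\real^n\to\real^n$, with $f^a(0)=0$ and Jacobians in
$\J$, together with doubly substochastic $N\times N$ matrices
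$\Pi_1,\dots,\Pi_n$. Write $f(x)=(f^a(x^a))_a$ and
$(\Pi z)^a_j=\sum_b\Pi_j(a,b)z^b_j$. The dynamics are
\begin{align}\label{eq:net}
  \begin{split}
    x_{k+1}&=\Pi\big(f(x_k)+Bu_k\big)+w_k,\qquad x_0=0,\\
    y_k&=Cx_k+v_k.
  \end{split}
\end{align}
The noise is \emph{admissible} if $\|w_k\|_\infty\le1$ and
$\|v_k\|_\infty\le1$ for all $k$.

Each step of \eqref{eq:net} is a local reaction followed by transport.
Every component has its own transport graph, on which it can be moved,
mixed or lost, but never amplified. The case $N=1$, $\Pi=I$ is the
plant model of \cite{Brown}.

\subsection{Control Objective}
A \emph{controller} is any sequence of maps
$(y_0,\dots,y_k)\mapsto u_k$, designed with full knowledge of $f$ and
$\Pi$. Its \emph{radius} is the supremum of $\|x_k\|_\infty$ over all
$k$ and all admissible noise. We study
\begin{gather*}
  \Gamma(N)=\sup_{\substack{\text{networks with}\\
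      \text{at most $N$ nodes}}}\ \inf_{\text{controllers}}\
  \text{radius}.
\end{gather*}
The first disturbance alone gives $\Gamma(N)\ge1$. When $F=0$, all
nodes are the linear map $A$. In that case $\Gamma_{\rm lin}(N)$
denotes the same quantity for linear controllers, which may still be
centralized and time-varying.

\subsection{Conditions on One Node}
For $p\in[1,\infty]$, consider the following conditions.
\begin{itemize}
\item \Ob{p}: the pair $(\J,\ker C)$ is $p$-contractive.
\item \Co{p}: there are $d>0$ and $\theta\in(0,1)$ such that
  $\min_u\|J\xi+Bu\|_{p,d}\le\theta\|\xi\|_{p,d}$ for all $J\in\J$ and
  $\xi\in\real^n$.
\end{itemize}
For $p=\infty$ both are statements about boxes. We compare them with
\cite[Assumption 2]{Brown}, which in our notation reads as follows.

\begin{assumption}\label{ass:gains}
  For a vertex $A_0$ of $\J$ and some $L$ and $K$, both
  $\rho(|A_0-LC|+2F)<1$ and $\rho(|A_0-BK|+2F)<1$.
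\end{assumption}

\begin{prop}\label{prop:cond}
  (a) \Co{p} holds if and only if $(\J^\top,\ker B^\top)$ is
  $p^*$-contractive.
  (b) Assumption~\ref{ass:gains} implies \Ob{\infty} and \Co{\infty}.
  (c) If $F=0$, Assumption~\ref{ass:gains} holds if and only if
  $(\J,\ker C)$ and $(\J^\top,\ker B^\top)$ are both
  $\infty$-contractive.
\end{prop}
\begin{proof}
  By duality, $\min_u\|J\xi+Bu\|_{p,d}$ is the maximum of
  $\pi^\top J\xi$ over $\pi\in\ker B^\top$ with
  $\|\pi\|_{p^*,1/d}\le1$. Maximizing over $\xi$ gives (a). For (b),
  note that $|J-LC|\le|A_0-LC|+2F$ for $J\in\J$, that $J=J-LC$ on
  $\ker C$, and likewise take $u=-K\xi$.

  For (c), suppose that $(\{A\},\ker C)$ is $\infty$-contractive, and
  let $\delta_j=1/d_j$. By Hahn--Banach, the restriction of $A_j$ to
  $\ker C$ has an extension of the same norm. It has the form
  $A_j-L_jC$, so $|A-LC|\delta\le\theta\delta$. The converse follows
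  as in (b), and transposition gives the statement for $K$.
\end{proof}

\section{Observer and Feedback Design}
We first prove the upper bounds. Let $(x',u')$ be any noise-free
trajectory of \eqref{eq:net}, for example one planned by a nominal MPC
scheme. The bounds on $\Gamma$ come from $(x',u')=0$.

\subsection{Local Feedback}
Suppose that \Co{q} holds with weights $d$. Given an estimate
$\hat x_k$, node $a$ applies $u^a_k=u'^a_k+\nu^a_k$, where $\nu^a_k$
is the element of least Euclidean norm in
\begin{gather}\label{eq:fb}
  \arg\min_\nu\|f^a(\hat x^a_k)-f^a(x'^a_k)+B\nu\|_{q,d}.
\end{gather}

\begin{prop}\label{prop:fb}
  If \Co{q} holds and $\|x_k-\hat x_k\|_q\le E$ for all $k$, then
  $\|x_k-x'_k\|_q+\|u_k-u'_k\|_q\lesssim E+N^{1/q}$.
\end{prop}
\begin{proof}
  The minimum in \eqref{eq:fb} is at most
  $\theta\|\hat x^a_k-x'^a_k\|_{q,d}$. Since $\Pi$ does not increase
  $\|\cdot\|_{q,d}$ and the maps $f^a$ have a common Lipschitz
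  constant, there is $c$ with
  \begin{gather*}
    \|x_{k+1}-x'_{k+1}\|_{q,d}\le\theta\|x_k-x'_k\|_{q,d}
    +c(E+N^{1/q}).
  \end{gather*}
  This bounds the state. Each $\nu^a_k$ is orthogonal to $\ker B$, so
  $\|\nu_k\|_q\lesssim\|B\nu_k\|_q\lesssim\|\hat x_k-x'_k\|_q$.
\end{proof}

\subsection{Interval Observer}
Node $a$ stores a box $[\ul x^a_k,\ol x^a_k]$, initially $\{0\}$, and
uses its midpoint as $\hat x^a_k$. Let $[\ul z^a_k,\ol z^a_k]$ be the
interval hull of
\begin{gather*}
  \{f^a(x)+Bu^a_k:\ \ul x^a_k\le x\le\ol x^a_k,\
  \|y^a_k-Cx\|_\infty\le1\}.
\end{gather*}
The nodes send these bounds along the links of $\Pi$ and set
\begin{gather}\label{eq:obs}
  \ul x_{k+1}=\Pi\ul z_k-\one,\qquad \ol x_{k+1}=\Pi\ol z_k+\one.
\end{gather}

\begin{prop}\label{prop:upper}
  (a) Under \Ob{\infty} and \Co{\infty}, the design
  \eqref{eq:fb}--\eqref{eq:obs} gives
  $\|x_k-x'_k\|_\infty+\|u_k-u'_k\|_\infty\lesssim1$ on every network.
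  (b) Under \Ob{p} and \Co{q}, we have
  $\Gamma(N)\lesssim N^{\max\{1/p,1/q\}}$, with inputs of the same
  order.
\end{prop}
\begin{proof}
  Let $d$ and $\theta$ come from \Ob{p}, and let $\bJ$ be block
  diagonal with blocks in $\J$. Split each $e^a$ into its projection
  on $\ker C$ and the remainder $C^\dagger Ce^a$. This gives
  \begin{gather}\label{eq:det}
    \|\bJ e\|_{p,d}\le\theta\|e\|_{p,d}+c\|Ce\|_p,
  \end{gather}
  with $c$ independent of $N$.

  (a) Since $\Pi\ge0$, the boxes contain the state by induction. Let
  $\delta_k=\ol x_k-\ul x_k$. Two points $x$ used in the hull at node
  $a$ differ by some $e$ with $|e|\le\delta^a_k$ and
  $\|Ce\|_\infty\le2$. By \eqref{eq:det},
  $\|\delta_{k+1}\|_{\infty,d}\le\theta\|\delta_k\|_{\infty,d}
  +2c+2\|d\|_\infty$. Now apply Proposition~\ref{prop:fb}.

  (b) We use a set-membership estimate, as in \cite{ShammaTu}. Let
  $\hat x_k$ be the last state of any trajectory with admissible noise
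  that agrees with the applied inputs and with $y_0,\dots,y_k$. Its
  difference from the true trajectory satisfies
  $e_{i+1}=\Pi\bJ_ie_i+\omega_i$, with $\|\omega_i\|_\infty\le2$ and
  $\|Ce_i\|_\infty\le2$. By \eqref{eq:det},
  $\|x_k-\hat x_k\|_p\lesssim N^{1/p}$. Comparing norms gives
  $\|x_k-\hat x_k\|_q\lesssim N^{\max\{1/p,1/q\}}$, and
  Proposition~\ref{prop:fb} applies.
\end{proof}

Under the hypotheses of part (a), one fixed constraint tightening
makes every feasible nominal plan safe on every network.

\section{Necessity of the Interval Conditions}
All lower bounds use linear nodes, so that $f(x)=\bJ x$. Each node
\emph{carries} a vector $\xi\in\K$. For the pair $(\J,\ker C)$, its
map is $J(\xi)$. For the pair $(\J^\top,\ker B^\top)$, its map is
$J(\xi)^\top$, which lies in $\J$. The stacked images are then
$\eta=\bJ\xi$ and $\eta=\bJ^\top\xi$, respectively.

\subsection{Two Tests for Arbitrary Controllers}
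\begin{prop}\label{prop:silent}
  Suppose that the nodes are linear and that, with $u=0$, an
  admissible $w$ produces a trajectory with $Cx_k=0$ for all
  $k\le\bar k$. Then every controller has radius at least
  $\|x_{\bar k}\|_\infty$.
\end{prop}
\begin{proof}
  Run the closed loop with $w$ and with $-w$, taking $v=0$. By
  induction, both runs have the same outputs and inputs up to time
  $\bar k$. Their states at that time differ by $2x_{\bar k}$.
\end{proof}

A \emph{layered} network has layers $0,\dots,T$ and links only from
layer $\ell-1$ to layer $\ell$, with weights $\Pi^\ell$. Let $z_\ell$
and $\nu_\ell$ be the state and input of layer $\ell$ at time
$\ell+1$, and let $\omega_\ell$ be the part of $w_\ell$ that acts on
that layer. Then $z_0=\omega_0$ and
$z_\ell=\Pi^\ell(\bJ_{\ell-1}z_{\ell-1}+B\nu_{\ell-1})+\omega_\ell$.
Suppose that vectors $\xi_\ell$ on the layers satisfy
\begin{gather}\label{eq:dual}
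  B^\top\xi_\ell=0,\quad \eta_\ell=\bJ_\ell^\top\xi_\ell,\quad
  \xi_{\ell-1}=(\Pi^\ell)^\top\eta_\ell.
\end{gather}
Then $\eta_\ell^\top z_\ell=\eta_{\ell-1}^\top z_{\ell-1}
+\eta_\ell^\top\omega_\ell$. Therefore, whatever the inputs,
\begin{gather}\label{eq:pair}
  \eta_T^\top z_T=\textstyle\sum_{\ell=0}^T\eta_\ell^\top\omega_\ell.
\end{gather}

\subsection{The Converse Theorem}
\begin{thm}\label{thm:main}
  Let $\J$, $B$ and $C$ be arbitrary.

  (a) $\sup_N\Gamma(N)<\infty$ if and only if \Ob{\infty} and
  \Co{\infty} hold.

  (b) If $F=0$, then $\sup_N\Gamma_{\rm lin}(N)<\infty$ if and only if
  $\rho(|A-LC|)<1$ and $\rho(|A-BK|)<1$ for some $L$ and $K$.
\end{thm}
\begin{proof}
  Sufficiency in (a) is Proposition~\ref{prop:upper}(a). For (b), take
  $u_k=-K\hat x_k$, $\hat x_0=0$ and
  $\hat x_{k+1}=\Pi(A\hat x_k+Bu_k+L(y_k-C\hat x_k))$. With
  $e=x-\hat x$,
  \begin{align*}
    e_{k+1}&=\Pi\big((A-LC)e_k-Lv_k\big)+w_k,\\
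    x_{k+1}&=\Pi\big((A-BK)x_k+BKe_k\big)+w_k.
  \end{align*}
  Each recursion contracts in a weighted maximum norm that does not
  depend on the network.

  For necessity, Proposition~\ref{prop:cond} leaves three cases. In
  each we fix $T$ and build a layered network that forces radius at
  least $T+1$. Proposition~\ref{prop:alt} supplies the balanced list
  $\xi^1,\dots,\xi^R$.

  \emph{Case 1: \Ob{\infty} fails.} Take a list balanced at $\infty$
  for $(\J,\ker C)$. Close it under negation and scale it so that its
  largest entry is one. Layer $T$ is a single node carrying a member
  of maximum norm one. Suppose that a node of layer $\ell\ge1$ carries
  $\xi$. For each $j$ with $\xi_j\ne0$, some member of the list has an
  image $\eta$ with $\xi_j/\eta_j\in(0,1]$. Add a new node carrying
  that member to layer $\ell-1$, and link it to the given node on port
  $j$ with weight $\xi_j/\eta_j$.

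  Let $\omega_\ell$ consist of the vectors carried by layer $\ell$,
  and set all other noise and all inputs to zero. By induction,
  $z_\ell=(\ell+1)\omega_\ell$, and the other layers vanish at time
  $\ell+1$. Proposition~\ref{prop:silent} gives radius at least $T+1$.
  This case serves both (a) and (b).

  \emph{Case 2: \Co{\infty} fails.} Take a list balanced at $1$ for
  $(\J^\top,\ker B^\top)$. For each $r$ and each sign, layer $\ell$
  has $R^{T-\ell}$ nodes carrying $\pm R^{\ell-T}\xi^r$. On port $j$
  of any layer, the moduli of the carried entries of either sign sum
  to $D_j$. Those of the image entries sum to $S_j$. For $a$ in layer
  $\ell-1$ and $b$ in layer $\ell$, put
  \begin{gather*}
    \Pi^\ell_j(b,a)=|\xi^a_j|/S_j\quad\text{if }\xi^a_j\eta^b_j>0,
  \end{gather*}
  and zero otherwise. Then \eqref{eq:dual} holds. The sum of these
  weights over $a$ is at most $D_j/S_j\le1$. The sum over $b$ has at
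  most $R^{T-\ell+1}$ nonzero terms, each at most
  $R^{\ell-1-T}D_j/S_j$, so it is also at most one. All $\eta_\ell$
  have the same positive $\ell_1$ norm. Taking
  $\omega_\ell=\mathrm{sgn}(\eta_\ell)$ in \eqref{eq:pair} gives
  $\|z_T\|_\infty\ge T+1$.

  \emph{Case 3: $F=0$, the controller is linear, and no $K$ exists.}
  Take a list balanced at $\infty$ for $(\{A^\top\},\ker B^\top)$. Let
  $Q=R^{T+1}$. Let $\Xi_\ell\in\real^{n\times Q}$ contain each $\xi^r$
  as a column $R^\ell$ times, with all other columns zero. Row $j$ of
  $A^\top\Xi_\ell$ has at least $R^\ell$ entries of modulus $S_j$. Row
  $j$ of $\Xi_{\ell-1}$ has at most $R^\ell$ nonzero entries, each of
  modulus at most $D_j\le S_j$. So the latter row is dominated in
  modulus by a permutation of the former. A box is the convex hull of
  its corners, hence
  \begin{gather*}
    (\Xi_{\ell-1})_j=\textstyle\sum_{V\in\G}c^\ell_j(V)\,
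    (A^\top\Xi_\ell)_jV.
  \end{gather*}
  Here $\G$ is the group of signed $Q\times Q$ permutation matrices,
  and $c^\ell_j$ is a probability distribution on $\G$.

  Index the nodes of each layer by $\G$, and put
  $\Pi^\ell_j(VU,U)=c^\ell_j(V)$. These blocks are doubly stochastic.
  For $i\le Q$, let $\xi^{(i)}_\ell$ be the layer vector whose value
  at node $U$ is column $i$ of $\Xi_\ell U$. Multiplying the last
  display by $U$ shows that \eqref{eq:dual} holds for every $i$.

  At a noise coordinate $(\ell,U,j)$, the largest modulus of
  $\eta^{(i)}$ over $i$ is $S_j$. Assign the coordinate to one
  maximizing $i$. Let $\omega^{(i)}$ equal $\mathrm{sgn}(\eta^{(i)})$
  on the coordinates assigned to $i$, and zero elsewhere. Let
  $z^{(i)}$ be the closed-loop response to $\omega^{(i)}$, with all
  other noise zero. Every sum $\sum_i\pm\omega^{(i)}$ is admissible,
  so a linear controller of radius $\gamma$ satisfies
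  $\sum_i|z^{(i)}_T|\le\gamma\one$. Summing \eqref{eq:pair} over $i$
  yields
  \begin{gather*}
    (T+1)|\G|\textstyle\sum_jS_j=\sum_i(\eta^{(i)}_T)^\top z^{(i)}_T
    \le\gamma|\G|\sum_jS_j.
  \end{gather*}
  Since $\sum_jS_j>0$, we obtain $\gamma\ge T+1$.
\end{proof}

\begin{rem}
  A change of coordinates that mixes the ports does not in general
  commute with $\Pi$. This is why it can remove wrapping for a single
  plant without contradicting Theorem~\ref{thm:main}.
\end{rem}

\section{Growth of the Optimal Tube}
The networks above prove unboundedness, but they do not identify its
rate. We now build networks that match the exponent in
Proposition~\ref{prop:upper}(b). To exclude degenerate data, we widen
the Jacobian bounds. For $\varepsilon>0$, let $\J_\varepsilon$ be
obtained by adding $\varepsilon$ to every entry of $F$, and let
$\Gamma_\varepsilon$ be the corresponding version of $\Gamma$.

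\subsection{From Balance to Surplus}
Part (b) of the next result uses the classical embedding by stable
laws \cite{Bretagnolle}.

\begin{prop}\label{prop:surplus}
  Let $\varepsilon>0$.
  (a) If $p\in[1,\infty]$ and $(\J,\K)$ is not $p$-contractive, then
  $(\J_\varepsilon,\K)$ has a surplus at $p$.
  (b) A pair with a surplus at $1$ has a surplus at every $p\in(0,1)$.
  (c) If $\dim\K\ge2$, then $(\J_\varepsilon,\K)$ has a surplus at
  $0$.
\end{prop}
\begin{proof}
  Widening adds $\varepsilon\|\xi\|_1$ to every $m_j(\xi)$, so (a)
  follows from Proposition~\ref{prop:alt}. For (c), choose for each
  $j$ a nonzero vector of $\K$ whose $j$th entry vanishes. This list
  has $S_j=n$ and $D_j\le n-1$.

  For (b), take a list with a surplus at $1$. Put
  $\xi=\sum_r g_r\xi^r$ with independent standard Cauchy variables
  $g_r$. Every linear functional $\phi$ satisfies
  $(\mathbb E|\phi(\xi)|^p)^{1/p}=c_p\sum_r|\phi(\xi^r)|$, where
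  $0<c_p<\infty$. Now $m_j$ is a sum of moduli of linear functionals,
  so the reverse Minkowski inequality gives
  \begin{align*}
    (\mathbb E\,m_j(\xi)^p)^{1/p}&\ge c_p\textstyle\sum_r m_j(\xi^r)\\
    &>c_p\textstyle\sum_r|\xi^r_j|=(\mathbb E|\xi_j|^p)^{1/p}.
  \end{align*}
  By the law of large numbers, some finite sample of $\xi$ has
  $S_j>D_j$ at $p$ for all $j$.
\end{proof}

\subsection{Cascades across Amplitudes}
Fix $\lambda>1$. A \emph{configuration} is a finite list of nonzero
vectors $\xi^a\in\K$, called nodes, together with a matching. On port
$j$, the nonzero numbers $|\xi^a_j|$ are \emph{demands} and the
numbers $m_j(\xi^a)/\lambda$ are \emph{supplies}. The matching assigns
some of the demands to distinct supplies on the same port, each at
least as large as its demand. By sorting, a set of demands on one port
can be matched if and only if, for every $s$, it has no more members
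of size at least $e^s$ than there are supplies of size at least $e^s$.

The following construction is the core of the lower bound. It converts
inequalities between $\ell_p$ sums into inequalities between tail
counts, in the spirit of catalytic majorization \cite{Aubrun}. In
addition, it controls the number of nodes.

\begin{prop}\label{prop:cascade}
  Let $q\in(0,\infty)$. In each case below there is $\lambda>1$ for
  which the conclusion holds, with constants independent of $H$.

  (a) Suppose that the pair has a surplus at every $p\in[q,\infty]$.
  For each $H\ge0$, there is a configuration with $\lesssim e^{qH}$
  nodes in which all unmatched demands are $\lesssim1$ and some demand
  is $\gtrsim e^H$.

  (b) Suppose that it has a surplus at every $p\in[0,q]$. For each
  $H\ge0$, there is a configuration with $\lesssim e^{qH}$ nodes whose
  unmatched demands sum to $\lesssim e^H$ and whose supplies sum to
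  $\gtrsim e^{qH}$.

  (c) Suppose that it has a surplus at every $p\in[0,\infty]$. Then
  some nonempty configuration has no unmatched demand.
\end{prop}
\begin{proof}
  \emph{Step 1: one list for a range of exponents.} In (a) and (c),
  the surplus at $\infty$ gives a list, a vector $\delta>0$ and a
  number $\beta>1$ with $D_j\le\delta_j$ and $S_j\ge\beta^2\delta_j$.
  We will take $\lambda\le\beta$. Scaling a member of this list by
  $t/\beta$ then gives the following rule for every $t>0$.
  \begin{itemize}
  \item[($*$)] A demand of at most $t\delta_j$ on port $j$ can be
    matched by adding one node $\xi$ with $|\xi|\le t\delta/\beta$.
  \end{itemize}
  In these two cases, fix $p_1\ge q$ with $\beta^{p_1}>n$. In (b), put
  $p_1=q$. Let $I=[q,p_1]$ in (a), and $I=[0,p_1]$ otherwise.

  A list with a surplus at $p\in I$ keeps it for nearby exponents.
  Take a finite cover of $I$ by such neighborhoods, combine the lists
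  by a smooth partition of unity, and add a small constant to every
  weight. We obtain nonzero $\xi^1,\dots,\xi^R\in\K$, smooth positive
  functions $\varphi_r$ on $I$, and numbers $\lambda>1$ and $\tau>0$
  with
  \begin{gather}\label{eq:slack}
    \textstyle\sum_r\varphi_r(p)
    \big[(m_j(\xi^r)/\lambda)^p-|\xi^r_j|^p\big]\ge2\tau
  \end{gather}
  for all $j$ and all $p\in I$. Choose $\Lambda\ge1$ so that all
  nonzero numbers $|\xi^r_j|$ and $m_j(\xi^r)/\lambda$ lie in
  $[e^{-\Lambda},e^\Lambda]$.

  In (a), put $p_0=q$. Otherwise, \eqref{eq:slack} at $p=0$ lets us
  choose $p_0\in(0,q]$ so small that, for all $j$,
  \begin{gather}\label{eq:low}
    e^{-2\Lambda p_0}\!\!\sum_{r:\,m_j(\xi^r)\ne0}\!\!\varphi_r(p_0)
    -\!\sum_{r:\,\xi^r_j\ne0}\!\varphi_r(p_0)\ge\tfrac32\tau.
  \end{gather}

  \emph{Step 2: the population.} We use constants
  $\Delta\ge2\Lambda$, $\kappa>0$ and $\Delta'\ge0$, of which
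  $\Delta'$ is chosen last. Put $\bar h=3\Delta+H+\Delta'$. Let $g$ be
  the continuous piecewise linear function on $[0,\bar h]$ with values
  \begin{gather*}
    p_0,\ p_0,\ q,\ q,\ p_1,\ p_1
  \end{gather*}
  at the points $0$, $\Delta$, $2\Delta$, $2\Delta+H$, $3\Delta+H$,
  $\bar h$. Define
  \begin{gather*}
    \Psi(h)=\kappa\exp\Big(\int_h^{\bar h}g\Big),\qquad
    M_r(h)=\varphi_r(g(h))\Psi(h).
  \end{gather*}
  Since $g\ge p_0$ and $|g'|\le p_1/\Delta$, each $M_r$ is decreasing
  when $\Delta$ is large. For $i=1,\dots,\lfloor M_r(0)\rfloor$,
  include the node $e^h\xi^r$, where $h$ is the largest point of
  $[0,\bar h]$ with $M_r(h)\ge i$. Call $h$ its \emph{height}. For
  each $h\in[0,\bar h]$, exactly $\lfloor M_r(h)\rfloor$ nodes of type
  $r$ have height at least $h$.

  Let $E_j(s)$ be the number of supplies of size at least $e^s$ on
  port $j$, minus the number of such demands. For
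  $s\in[\Lambda,\bar h-\Lambda]$ and $|t|\le\Lambda$,
  \begin{gather*}
    \frac{\lfloor M_r(s-t)\rfloor}{\Psi(s)}
    =\varphi_r(g(s))e^{g(s)t}+O(1/\Delta)+O(1/\kappa),
  \end{gather*}
  uniformly in $H$ and $\Delta'$. Apply this with $e^t$ equal to each
  nonzero $m_j(\xi^r)/\lambda$ and $|\xi^r_j|$. By \eqref{eq:slack},
  we can fix $\Delta$ and $\kappa$ so that
  \begin{gather}\label{eq:excess}
    E_j(s)\ge\tau\Psi(s),\qquad \Lambda\le s\le\bar h-\Lambda.
  \end{gather}
  We also require $\kappa\ge2R/\tau$ and $\kappa\varphi_r\ge1$ on $I$.

  Call a demand \emph{low} if it is below $e^\Lambda$, and \emph{high}
  if it is at least $e^{\bar h-\Lambda}$. By \eqref{eq:excess}, all
  other demands can be matched. High demands belong to nodes of height
  at least $\bar h-2\Lambda$. Their number is therefore bounded by a
  constant $c_1$ independent of $H$ and $\Delta'$, and each is at most
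  $e^{\bar h+\Lambda}$.

  \emph{Step 3: low demands, in (b) and (c).} Every nonzero supply of
  a node of height at least $2\Lambda$ is at least $e^\Lambda$. Also
  $M_r(2\Lambda)=e^{-2\Lambda p_0}\varphi_r(p_0)\Psi(0)$. Comparing
  these supplies with all demands and using \eqref{eq:low}, we get
  \begin{gather}\label{eq:excess2}
    E_j(s)\ge\tfrac32\tau\Psi(0)-R\ge\tau\Psi(0),\qquad s\le\Lambda.
  \end{gather}
  So the low demands can be included in the matching.

  \emph{Step 4: high demands, in (a) and (c).} Match each high demand
  by ($*$), then match the demands of the added nodes by ($*$), and
  continue for $i$ generations. At most $c_1n^i$ new demands remain.
  Each is at most $c_2\beta^{-i}e^{\bar h}$, where
  $c_2=e^\Lambda\max_j\delta_j/\min_j\delta_j$. Since $\beta^{p_1}>n$,
  we can fix $i$ so that
  \begin{gather*}
    \Delta':=\log(\beta^i/c_2)\ge\Lambda,\qquad
    \tau\kappa e^{p_1\Delta'}\ge c_1n^i.
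  \end{gather*}
  The new demands are then at most $e^{\bar h-\Delta'}$, and their
  number is at most $\tau\Psi(\bar h-\Delta')$. As $\Psi$ is
  decreasing, the excess in \eqref{eq:excess} absorbs those that are
  not low. In (c), \eqref{eq:excess2} absorbs the low ones as well.

  \emph{Step 5: counting.} Put $\Delta'=0$ in (b). In all cases
  $\Psi(0)$ and $\Psi(\Lambda)$ are of order $e^{qH}$, and Step 4 adds
  a bounded number of nodes. In (a), only low demands are unmatched,
  and some node has height $\bar h\ge H$. In (b), only high demands
  are unmatched, and \eqref{eq:excess} gives at least
  $\tau\Psi(\Lambda)$ supplies of size at least one. In (c), every
  demand is matched.
\end{proof}

\subsection{The Scaling Law}
\begin{thm}\label{thm:rate}
  Let $\J$, $B$ and $C$ be arbitrary.

  (a) Suppose that \Ob{p} holds for some $p$ and \Co{q} holds for some
  $q$. Let $p_o$ and $p_c$ be the suprema of these exponents, and put
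  \begin{gather*}
    \alpha=\max\{1/p_o,\,1/p_c\}\in[0,1).
  \end{gather*}
  For every $\varepsilon>0$, we have
  $\Gamma_\varepsilon(N)\gtrsim N^\alpha$. For every $\alpha'>\alpha$,
  there is $\varepsilon>0$ with
  $\Gamma(N)\le\Gamma_\varepsilon(N)\lesssim N^{\alpha'}$. The
  constants may depend on $\varepsilon$ and $\alpha'$.

  (b) Otherwise, for every $\varepsilon>0$, there is a finite network
  with Jacobians in $\J_\varepsilon$ on which every controller has
  infinite radius.

  The lower bounds hold already for linear nodes and couplings $\Pi_j$
  with at most one nonzero entry in each row and column.
\end{thm}
\begin{proof}
  Conditions \Ob{p} and \Co{q} survive a sufficiently small widening,
  so the upper bound is Proposition~\ref{prop:upper}(b). Openness
  gives $p_o,p_c>1$.

  For the lower bounds, we turn a configuration into a network. Add
  the negative of every node. Link each matched entry $\xi^a_j$ to the
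  copy $b$ of its supplier whose image entry $\eta^b_j$ has the same
  sign, with weight $P_j(a,b)=\lambda\xi^a_j/\eta^b_j\in(0,1]$. Link
  the negative of node $a$ to the other copy. Each $P_j$ has at most
  one nonzero entry in each row and column, and
  \begin{gather}\label{eq:config}
    \lambda\xi=P\eta+\omega.
  \end{gather}
  Here $\omega$ equals $\lambda\xi$ at unmatched entries and is zero
  elsewhere.

  \emph{Estimation.} For the pair $(\J_\varepsilon,\ker C)$, take
  $\Pi=P$ and any $t>0$ with $t\|\omega\|_\infty\le1$. Put
  $w_0=t\lambda^{1-\bar k}\xi$ and $w_k=t\lambda^{k-\bar k}\omega$ for
  $1\le k<\bar k$. This noise is admissible for large $\bar k$. By
  \eqref{eq:config}, with $u=0$ it produces
  $x_k=t\lambda^{k-\bar k}\xi$ for $1\le k\le\bar k$.
  Proposition~\ref{prop:silent} shows that every radius $\gamma$
  satisfies
  \begin{gather}\label{eq:lbo}
    \gamma\ge\|\xi\|_\infty/\|\omega\|_\infty.
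  \end{gather}

  \emph{Control.} For the pair $(\J_\varepsilon^\top,\ker B^\top)$,
  add one extra node $b$ for each nonzero entry $\omega^a_j$. Give it
  the map $A$, and put $\xi^b=\eta^b=0$ and $P_j(a,b)=1$. Let $\zeta$
  have these entries $\zeta^b_j=\omega^a_j$ and be zero elsewhere, and
  put $\psi=\eta+\zeta$. Then $P\psi=\lambda\xi$. With $\Pi=P^\top$,
  the relation $B^\top\xi=0$ gives
  \begin{gather*}
    \psi^\top x_{k+1}=\lambda\psi^\top x_k-\lambda\zeta^\top x_k
    +\psi^\top w_k.
  \end{gather*}
  Take $w_k=\mathrm{sgn}(\psi)$. If the radius $\gamma$ is finite, the
  last two terms sum to at least
  $\|\eta\|_1-\lambda\gamma\|\omega\|_1$. This number cannot be
  positive, since $\psi^\top x_k$ would then diverge. Hence
  \begin{gather}\label{eq:lbc}
    \gamma\ge\|\eta\|_1/(\lambda\|\omega\|_1).
  \end{gather}
  If $\omega=0$, both arguments show that $\gamma=\infty$. Both
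  networks have at most $2(n+1)$ times as many nodes as the
  configuration.

  \emph{One-dimensional kernels.} Suppose that one of the two pairs
  has $\dim\K=1$ and fails to be $p$-contractive for some $p$. A
  balanced list consists of multiples of one vector $\xi$, so
  $m_j(\xi)\ge|\xi_j|$ for all $j$. After widening, these inequalities
  are strict. The single node $\xi$ then matches its own demands for
  some $\lambda>1$. This gives $\omega=0$, and all the lower bounds
  follow. We may therefore assume that $\dim\K\ge2$ whenever
  contractivity fails.

  \emph{Part (a).} The lower bound is trivial if $\alpha=0$. If
  $p_o<\infty$, then openness shows that \Ob{p} fails on all of
  $[p_o,\infty]$. Apply Propositions~\ref{prop:surplus}(a)
  and~\ref{prop:cascade}(a) with $q=p_o$. By \eqref{eq:lbo}, a network
  with $\lesssim e^{p_oH}$ nodes forces $\gamma\gtrsim e^H$. Choosing
  $H$ to fit $N$ gives $\Gamma_\varepsilon(N)\gtrsim N^{1/p_o}$.

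  If $p_c<\infty$, put $q=p_c^*\in(1,\infty)$. By openness and
  Proposition~\ref{prop:cond}(a), the pair $(\J^\top,\ker B^\top)$ is
  not $p$-contractive for any $p\in[1,q]$. By
  Proposition~\ref{prop:surplus}, its widening has a surplus on
  $[0,q]$. By Proposition~\ref{prop:cascade}(b) and \eqref{eq:lbc}, a
  network with $\lesssim e^{qH}$ nodes forces
  $\gamma\gtrsim e^{(q-1)H}$. Hence
  $\Gamma_\varepsilon(N)\gtrsim N^{1-1/q}=N^{1/p_c}$.

  \emph{Part (b).} One of the two pairs is $p$-contractive for no
  $p\in[1,\infty]$. By Proposition~\ref{prop:surplus}, its widening
  has a surplus on $[0,\infty]$. Proposition~\ref{prop:cascade}(c)
  gives a nonempty configuration with $\omega=0$.
\end{proof}

\begin{rem}
  The exponent obeys a separation principle, since $p_o$ depends only
  on $(\J,C)$ and $p_c$ only on $(\J,B)$. For $B=0$ and $C=0$, part
  (b) is a converse, in our discrete-time setting, to the type of
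  sufficient condition given in \cite{Aminzare}. If all networks stay
  bounded under some widening, then a node is contractive in a
  diagonally weighted $\ell_p$ norm.
\end{rem}

\section{Examples}
\subsection{A Controllable and Observable Node}
For $s>0$, take $F=0$ and
\begin{gather*}
  A=\begin{bmatrix}s&-s&1\\ s&s&0\\ 1&0&0\end{bmatrix},\qquad
  B=C^\top=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\end{gather*}
This node is controllable and observable. Both kernels equal
$\{\xi_3=0\}$. By Riesz--Thorin interpolation, the leading $2\times2$
block and its transpose have $\ell_p$ norm at most
$s\,2^{\max\{1/p,1/p^*\}}$. If this number is below one, a small
weight on port $3$ makes both pairs $p$-contractive and
$p^*$-contractive. Then \Ob{p} and \Co{p} hold.

Conversely, the list $(1,\pm1,0)$ gives $(\J,\ker C)$ a surplus at
$p\in(0,\infty]$ when $2s>2^{1/p}$. The list $(1,0,0)$, $(0,1,0)$
gives one at $p\in[0,\infty)$ when $2s^p>1$. Thus
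Proposition~\ref{prop:cascade} and \eqref{eq:lbo} apply with identical
nodes and no widening. Together with Proposition~\ref{prop:upper},
they give three regimes.
\begin{itemize}
\item If $s<1/2$, then $\Gamma$ is bounded.
\item If $1/2<s<1/\sqrt2$, then $\Gamma(N)=N^{\log_2(2s)+o(1)}$.
\item If $s>1/\sqrt2$, then $\Gamma(N)=\infty$ for all large $N$.
\end{itemize}

\subsection{A Node That Needs Nonlinear Feedback}
Let $h_1=(1,1,-1,-1)^\top$, $h_2=(1,-1,1,-1)^\top$ and
$h_3=(1,-1,-1,1)^\top$. Take $F=0$, $B=\one$, $C=I$ and
$A=s\,[h_1\ h_2\ h_3\ h_1]$, with $1/4\le s<1/3$.

Condition \Ob{\infty} is trivial. Any two rows of $A$ are at $\ell_1$
distance at most $6s$, so $\min_u\|A\xi+Bu\|_\infty\le3s\|\xi\|_\infty$
and \Co{\infty} holds. On the other hand, the list $h_1,h_2,h_3$ is
balanced at $\infty$ for $(\{A^\top\},\ker B^\top)$, with $D_j=1$ and
$S_j=4s$. By Proposition~\ref{prop:cond}(c) and
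Theorem~\ref{thm:main}, $\Gamma$ is bounded and $\Gamma_{\rm lin}$ is
not. Nonlinear feedback is known to improve peak gains of some linear
plants \cite{Stoorvogel}. Here the local design
\eqref{eq:fb}--\eqref{eq:obs} outperforms all centralized linear
controllers by a factor that is unbounded over networks.

\section{Conclusion and Future Work}
Over all doubly substochastic networks, two box conditions on one node
are exactly what any controller needs for a tube of size-independent
radius. For identical linear nodes and linear controllers, the gain
assumption of \cite{Brown} is exact. Up to an arbitrarily small
widening of the Jacobian bounds, weighted $\ell_p$ contraction decides
whether every network can be kept bounded, and it determines the
growth exponent.

Several questions remain. We have not determined the exponent for
every unwidened interval matrix. The observer used for finite $p$ is
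centralized, and we do not know whether a local one attains the same
exponent. Finally, our upper bounds allow states that never leave
their node, but our lower bounds may transport every component. A
converse for nodes with prescribed internal states is open.

\begin{thebibliography}{99}
\bibitem{deSouza} A. dos Reis de Souza, D. Efimov, T. Ra\"issi, and
  X. Ping, ``Robust output feedback model predictive control for
  constrained linear systems via interval observers,''
  \emph{Automatica}, vol. 135, 2022.
\bibitem{Brown} S. Brown, M. Khajenejad, A. Suresh, and
  S. Mart\'inez, ``Robust output-feedback MPC for nonlinear systems
  with applications to robotic exploration,'' arXiv:2504.09768, 2025.
\bibitem{Mazenc} F. Mazenc and O. Bernard, ``Interval observers for
  linear time-invariant systems with disturbances,''
  \emph{Automatica}, vol. 47, 2011.
\bibitem{Chazan} D. Chazan and W. Miranker, ``Chaotic relaxation,''
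  \emph{Linear Algebra Appl.}, vol. 2, 1969.
\bibitem{Khammash} M. Khammash and J. B. Pearson, ``Performance
  robustness of discrete-time systems with structured uncertainty,''
  \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{Shamma94} J. S. Shamma, ``Robust stability with time-varying
  structured uncertainty,'' \emph{IEEE Trans. Autom. Control},
  vol. 39, 1994.
\bibitem{Young} P. M. Young and M. A. Dahleh, ``Robust $\ell_p$
  stability and performance,'' \emph{Syst. Control Lett.}, vol. 26,
  1995.
\bibitem{Lu} W.-M. Lu, K. Zhou, and J. C. Doyle, ``Stabilization of
  uncertain linear systems: An LFT approach,'' \emph{IEEE Trans.
    Autom. Control}, vol. 41, 1996.
\bibitem{Aminzare} Z. Aminzare and E. D. Sontag, ``Logarithmic
  Lipschitz norms and diffusion-induced instability,''
  \emph{Nonlinear Anal.}, vol. 83, 2013, arXiv:1208.0326.
\bibitem{Besselink} B. Besselink and S. Knorn, ``Scalable
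  input-to-state stability for performance analysis of large-scale
  networks,'' \emph{IEEE Control Syst. Lett.}, vol. 2, 2018.
\bibitem{Xie} S. Xie, G. Russo, and R. H. Middleton, ``Scalability in
  nonlinear network systems affected by delays and disturbances,''
  arXiv:2006.07422, 2020.
\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and
  S. Patterson, ``Coherence in large-scale networks:
  Dimension-dependent limitations of local feedback,'' \emph{IEEE
    Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Sarkar} T. Sarkar, M. Roozbehani, and M. A. Dahleh,
  ``Asymptotic network robustness,'' arXiv:1712.05273, 2017.
\bibitem{Lemmens} B. Lemmens and R. Nussbaum, \emph{Nonlinear
    Perron--Frobenius Theory}. Cambridge Univ. Press, 2012.
\bibitem{ShammaTu} J. S. Shamma and K.-Y. Tu, ``Set-valued observers
  and optimal disturbance rejection,'' \emph{IEEE Trans. Autom.
    Control}, vol. 44, 1999.
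\bibitem{Bretagnolle} J. Bretagnolle, D. Dacunha-Castelle, and
  J.-L. Krivine, ``Lois stables et espaces $L^p$,'' \emph{Ann. Inst.
    H. Poincar\'e B}, vol. 2, 1966.
\bibitem{Aubrun} G. Aubrun and I. Nechita, ``Catalytic majorization
  and $\ell_p$ norms,'' \emph{Commun. Math. Phys.}, vol. 278, 2008.
\bibitem{Stoorvogel} A. A. Stoorvogel, ``Nonlinear $L_1$ optimal
  controllers for linear systems,'' \emph{IEEE Trans. Autom.
    Control}, vol. 40, 1995.
\end{thebibliography}

\end{document}
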